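# Universal Operators for Unsupervised Learning in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal model can be learned from incomplete measurements when several operators are available, or when the model has a symmetry. The known sensing theorems fix the model first and then hold for almost every operator. We ask what it costs to fix the operators first, so that they identify every model in a class. Our models are mixtures of $N$ components, each spread over an unknown affine subspace of dimension at most $k$ in $\mathbb R^n$. We prove that $G$ generic operators identify all such models at once with $O\big(k\log(2n/k)+(n/G)(k+\log N)\big)$ measurements each. This is optimal up to a constant when $G\le n/\log(8n/k)$. For models invariant under cyclic shifts in one or two dimensions, a single generic operator with $O((k+1)\log 2N)$ measurements suffices, and the logarithm cannot be removed. The latter result extends to finite solvable groups.

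## 1 Introduction

In a linear inverse problem, a signal $x\in\mathbb R^n$ drawn from a distribution $\mu$ is observed as
$$y=Ax+\epsilon,$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\epsilon$ is noise. When no clean signals are available, $\mu$ has to be learned from the measurements. This calls for several operators $A_1,\dots,A_G$, or for a symmetry that creates virtual operators $AT_g$ [3].

Tachella, Chen and Davies [1] gave measurement bounds for both strategies. A signal set of dimension $k$ is identified by almost every family of $G$ operators if $m>k+n/G$. If it is invariant under a cyclic group with multiplicities $c_j$, then almost every single operator with $m>2k+\max_jc_j+1$ identifies it.

In both results, the exceptional operators depend on the model. This dependence cannot be removed. Write $A\mu$ for the law of $Ax$.

**Proposition 1** (classical, see [6, 7]). *For any $A_1,\dots,A_G$ with $m<n$, there are finitely supported distributions $\mu\ne\mu'$ with $A_g\mu=A_g\mu'$ for all $g$.*

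*Proof.* Choose $v_g\in\ker A_g$, scaled so that all subset sums are distinct. Let $\mu$ and $\mu'$ be uniform on the sums over even and odd subsets, respectively. Adding or removing $v_g$ exchanges the two laws and is invisible to $A_g$. ∎

These models have dimension zero, but exponentially many pieces. We therefore distinguish two guarantees.

- **Individual identification.** For each model in a class, almost every choice of operators identifies it.
- **Universal identification.** One choice of operators distinguishes every pair of models in the class.

The second is the analogue of the uniform guarantees of compressed sensing. It says that the learning problem posed by a given instrument always has a unique solution in the class. We ask how many measurements it requires.

### 1.1 Summary of Contributions

We study mixtures of $N$ components on affine subspaces of dimension at most $k$. All logarithms are in base two.

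- For $G$ operators:
  - Universal identification requires $m\ge\frac12\min\{n,(n/G)(k+\lfloor\log N\rfloor)\}$.
  - For $k\ge1$, almost every family is universal if $m\ge 2k\log(8n/k)+8(n/G)(k+4\log 2N)$.
  - If only the supports of the measurement distributions are used, the cost is at least linear in $N$.
- For one operator and a finite group built from $\ell$ cyclic factors, with $\kappa$ the multiplicity ratio of [1] rounded up:
  - Almost every operator is universal if $m\ge2^\ell\kappa\log 2N$ for $k=0$, and if $m\ge32\cdot4^\ell\kappa k\log 2N$ for $k\ge1$.
  - For shifts and rotations with fixed $k$, the order $\kappa\log N$ is optimal.

### 1.2 Related Work

**Unsupervised Learning.** The monograph [2] reviews the theory that grew from [1]. Tanguy, Flamary and Delon [4] show that a fixed discrete distribution is almost surely identified when $Gm>n$. This is again an individual guarantee.

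**Discrete Tomography.** For finite point sets and several operators, the universal question is old, and we claim nothing new in that case. Heppes [5] gave a bound linear in $N$. Matoušek, Přívětivý and Škovroň [6] showed that $G$ generic directions in the plane determine all sets of $2^{cG/\log G}$ points. For $m=1$, Dym et al. [7] place the threshold between the orders $n\log N$ and $nN$, and the recent preprint [8] studies the same question. Our lower bounds adapt the construction in [6, 7]. We know of no corresponding logarithmic upper bound for components of positive dimension, or for a single operator and a finite group.

**Blind Compressed Sensing and Subspace Designs.** Learning a union of subspaces from compressed data goes back to [9, 10]. A universal guarantee follows from the subspace designs of Guruswami and Kopparty [11], applied to the span of two competing models. It requires $m$ of order $Nk(1+n/G)$. The entropy inequality for these designs in [12, Proposition 2.9] likewise assumes that the span has dimension at most $m$. Our bounds are logarithmic in $N$ and allow the model to span $\mathbb R^n$.

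**Tools.** We use valued fields [13] and the tropical principle that a linear equation forces a tie between its largest terms [14]. We also use the halving argument behind heavy-path decompositions [15], and the greedy description of submodular functions [16].

## 2 Signal Model Preliminaries

A *flat* is an affine subspace. A measure is *spread over* a flat $L$ if it is concentrated on $L$ and gives zero mass to every proper subflat. Any measure with a density on $L$ qualifies, as does a point mass when $L$ is a point.

Let $\mathcal M(k,N)$ be the class of mixtures of at most $N$ probability measures, each spread over a flat of dimension at most $k$. The flats, the weights and the component laws are all unknown. No general position is assumed.

The class contains the following models.

- Mixtures of $N$ Gaussians with covariances of rank at most $k$.
- Signals that are $k$-sparse in an unknown dictionary of $d\ge k$ atoms, if the nonzero coefficients have a density given their support. Here $N\le(ed/k)^k$.
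- Outputs of a ReLU network with $Q$ layers of width $W\ge k$, whose input has a density on $\mathbb R^k$. Each layer divides an affine region into at most $(eW/k)^k$ regions, so $N\le(eW/k)^{kQ}$.

Operators $A_1,\dots,A_G$ are *universal* for a class if $\mu\mapsto(A_1\mu,\dots,A_G\mu)$ is injective on it. Noise is deferred to Section 5.

## 3 Universal Identifiability with Multiple Operators

### 3.1 Are Measurement Sets Enough?

The analysis in [1] uses only the sets $A_g\mathcal X$, where $\mathcal X$ is the signal set. For universal identification, discarding the probabilities is expensive.

**Example 3.1.** Let $N\ge2$ and suppose $m<n/\lceil G/(N-1)\rceil$. Divide the operators into $N-1$ batches, each with fewer than $n$ rows in total. Choose a nonzero common null vector $v_i$ for each batch. Then $\{v_1,\dots,v_{N-1}\}$ and $\{0,v_1,\dots,v_{N-1}\}$ have the same measurement sets.

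Thus sets alone require $m$ of order at least $\min\{n,Nn/G\}$. Distributions will require only $\log N$ in place of $N$.

### 3.2 Bounds for Generic Operators

We begin with a necessary condition, valid for all operators.

**Proposition 2.** *Let $r=k+\lfloor\log N\rfloor\ge1$. If $A_1,\dots,A_G$ are universal for $\mathcal M(k,N)$, then*
$$m\ \ge\ \frac{n}{\lceil G/r\rceil}\ \ge\ \frac12\min\Big\{n,\frac{nr}{G}\Big\}.$$
*If the first inequality fails, two models with disjoint compact supports have the same measurement distributions.*

*Proof.* If it fails, divide the operators into $r$ batches with nonzero common null vectors $v_1,\dots,v_r$. Scale these so that their subset sums are distinct. Let $\xi$ be uniform on a small ball in $\operatorname{span}(v_1,\dots,v_k)$.

Let $\mu$ and $\mu'$ be the laws of $\xi+\sum_ib_iv_i$, where $b$ is independent of $\xi$ and uniform on the binary vectors of even and odd weight, respectively. Their components are spread over at most $2^{r-k}\le N$ parallel flats, and their supports are disjoint. Flipping $b_i$ exchanges the laws without changing any measurement in batch $i$. ∎

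Our first theorem gives the converse.

**Theorem 3.** *Let $1\le k\le n$. Almost every family $A_1,\dots,A_G\in\mathbb R^{m\times n}$ is universal for $\mathcal M(k,N)$ if*
$$m\ \ge\ 2k\log\frac{8n}{k}+\frac{8n}{G}\,\big(k+4\log 2N\big).\tag{1}$$
*It suffices that the entries of the operators be algebraically independent over $\mathbb Q$.*

The proof is in Appendix B. For $G\le n/\log(8n/k)$, the two results determine the universal threshold:
$$m=\Theta\Big(\min\Big\{n,\ \frac nG\,(k+\log N)\Big\}\Big).$$
Universality therefore multiplies the term $n/G$ of [1] by $k+\log N$.

A parameter count does not explain this bound, because the flats have about $Nkn$ parameters. We instead attach to each flat a short list of scales: those determined by its own direction, and those at which it separates from half of its neighbours. A generic operator can confuse two flats only if many of its own scales are tied to one of the two lists. Algebraic independence limits how many operators can be tied to any one list.

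**Sparse and Generative Models.** For dictionaries, the second term of (1) is $O((n/G)\,k\log(ed/k))$. For ReLU networks it is $O((n/G)\,kQ\log(eW/k))$. With $G=n$, one fixed family of operators thus identifies every such distribution, with a number of measurements that grows only logarithmically in the dictionary size or network width.

## 4 Universal Identifiability with One Operator and Group Symmetry

Let a finite group $\mathcal G$ act on $\mathbb R^n$ by matrices $T_g$. Let $s_j$ and $c_j$ be the dimensions and multiplicities of its complex irreducible representations, and put
$$\kappa=\big\lceil\max_jc_j/s_j\big\rceil .$$
Write $\mathcal M_{\mathcal G}(k,N)$ for the invariant members of $\mathcal M(k,N)$. The number $N$ counts all components, including their transformed copies.

### 4.1 Bounds for Invariant Models

**Proposition 4.** *Let $N\ge|\mathcal G|$ and $r=k+\lfloor\log(N/|\mathcal G|)\rfloor\ge1$. If $A$ is universal for $\mathcal M_{\mathcal G}(k,N)$, then $m\ge\frac12\min\{n,nr/|\mathcal G|\}$.*

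*Proof.* Otherwise, apply Proposition 2 to the operators $AT_g$, with $\lfloor N/|\mathcal G|\rfloor$ components. Translate both resulting models by a large generic vector, so that distinct matrices $T_g$ send their joint support to disjoint sets. Averaging over the group gives two distinct members of $\mathcal M_{\mathcal G}(k,N)$ with the same image under $A$. ∎

For the sufficient condition, we assume a series
$$\mathcal G=\mathcal G_0\triangleright\mathcal G_1\triangleright\dots\triangleright\mathcal G_\ell=\{1\}\tag{2}$$
in which each subgroup is normal in the preceding one, with cyclic quotient. Every finite solvable group has such a series, and a cyclic group has one with $\ell=1$.

**Theorem 5.** *Assume (2). Almost every $A\in\mathbb R^{m\times n}$ is universal for $\mathcal M_{\mathcal G}(k,N)$ if*
$$m\ \ge\ \begin{cases}2^\ell\,\kappa\log 2N,&k=0,\\[2pt] 32\cdot4^\ell\,\kappa\,k\log 2N,&k\ge1.\end{cases}$$

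The proof is in Appendix C. The virtual operators are algebraically dependent, so the argument for Theorem 3 is unavailable. We instead reveal a random component in an order determined by $A$, and record how much entropy each position contributes. A collision forces entropy to move forward when the order is shifted. Invariance limits the total movement to one position per bit and per shift.

### 4.2 Consequences for Shifts and Rotations

The table gives the bounds for distributions with at most $N$ atoms. The necessary values are capped at $n/2$.

| Group action | $\kappa$ | $\ell$ | Necessary $m$ | Sufficient $m$ |
|---|---|---|---|---|
| Cyclic shifts of a 1D signal | $1$ | $1$ | $\frac12\lfloor\log(N/n)\rfloor$ | $2\log 2N$ |
| Cyclic shifts of an image | $1$ | $2$ | $\frac12\lfloor\log(N/n)\rfloor$ | $4\log 2N$ |
| Rotations of a grid with $n_1$ radii and $n_2$ angles | $n_1$ | $1$ | $\frac{n_1}2\lfloor\log(N/n_2)\rfloor$ | $2n_1\log 2N$ |

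For each of these actions, fixed $k$ and $N\ge|\mathcal G|^2$, the threshold is $\Theta(\min\{n,\kappa\log N\})$.

**Convolutional Sparse Coding.** Consider shift-invariant sparse models whose dictionary consists of all shifts of $f$ unknown filters. One operator with $O(k^2\log(2nf))$ rows identifies all of these distributions.

## 5 Noisy Measurements

Suppose the noise is additive and independent of the signal, with a known characteristic function that never vanishes. As observed in [1], dividing characteristic functions recovers the law of $Ax$. This step does not involve the model, so Theorems 3 and 5 hold unchanged.

## 6 Conclusions and Future Work

Dimension alone governs individual identification. Universal identification also depends on the number of components, but only through its logarithm.

Three gaps remain. We do not know whether the first term of (1) can be reduced to $O(k)$, which matters when there are very many operators. For invariant models, our upper bound contains $k\log N$ while the lower bound contains $k+\log N$. Finally, Theorem 5 deteriorates with $\ell$, and applies to other groups only through their solvable subgroups. All our results concern uniqueness; they give no stability or sample complexity bounds.

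## References

[1] J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR* 24(39):1–45, 2023. arXiv:2203.12513.

[2] J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.

[3] D. Chen, J. Tachella and M. Davies. Equivariant imaging: learning beyond the range space. *ICCV*, 2021.

[4] E. Tanguy, R. Flamary and J. Delon. Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. arXiv:2304.12029, 2023.

[5] A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.* 7:403–410, 1956.

[6] J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from k projections? *SIAM J. Discrete Math.* 22, 2008.

[7] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

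[8] C. G. Lester and R. H. Sørensen. How many sorted projections determine any n points in k dimensions? arXiv:2611.06470, 2026.

[9] S. Gleichman and Y. Eldar. Blind compressed sensing. *IEEE Trans. Inf. Theory* 57:6958–6975, 2011.

[10] J. Silva, M. Chen, Y. Eldar, G. Sapiro and L. Carin. Blind compressed sensing over a structured union of subspaces. arXiv:1103.2469, 2011.

[11] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.

[12] J. Brakensiek, Y. Chen, M. Dhar and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. arXiv:2510.13775, 2025.

[13] A. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

[14] D. Maclagan and B. Sturmfels. *Introduction to Tropical Geometry*. AMS, 2015.

[15] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

[16] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

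## Appendix A. Proof Preliminaries

### A.1 From Distributions to Flats

**Lemma 6.** *Let $\mu\ne\mu'$ belong to $\mathcal M(k,N)$. There is a set $\mathcal L$ of at most $2N$ flats of dimension at most $k$, with a positive probability vector $\pi$, such that the following holds. If $A\mu=A\mu'$ and $A$ is injective on $L\in\mathcal L$, then*
$$\pi(L)\le\pi\{L'\in\mathcal L:\ L'\ne L,\ AL'=AL\}.\tag{3}$$
*If both models are invariant, so are $\mathcal L$ and $\pi$.*

*Proof.* Collect terms to write $\mu-\mu'=\sum_{L\in\mathcal L}\sigma_L$, where $\sigma_L\ne0$ is a signed measure whose variation is spread over $L$. Measures spread over distinct flats are mutually singular, since the intersection is proper in at least one of the flats. The decomposition is therefore unique, which gives invariance. Take $\pi(L)$ proportional to the total variation of $\sigma_L$.

The variation of $A\sigma_L$ is spread over $AL$. Hence the terms $A\sigma_L$ with a common image flat must sum to zero. An injective map preserves total variation, so (3) is the triangle inequality. ∎

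Summing (3) gives the consequence we use most often:

$(\ast)$ *If $A\mu=A\mu'$ and $A$ is injective on each flat in a set of weight greater than $1/2$, then two of these flats have the same image.*

### A.2 Valuations

From now on, $|\cdot|$ denotes a valuation on a field $\mathbb F$ of characteristic zero. Its nonzero values form an ordered abelian group $\Gamma$, written multiplicatively. Thus $|xy|=|x||y|$ and $|x+y|\le\max\{|x|,|y|\}$.

Put $\mathcal O=\{x:|x|\le1\}$ and $\|x\|=\max_t|x_t|$. The residue field is $\mathcal O/\{|x|<1\}$. All our valuations are trivial on $\mathbb Q$, so the residue field is infinite. We use three standard facts [13, Chapters 2–3].

- **(V1)** Finitely many elements that are algebraically independent over a subfield $K$ can be assigned arbitrary values in an ordered abelian group. There is then a valuation on $\mathbb F$, trivial on $K$, for which every polynomial in these elements over $K$ has the value of its largest monomial.
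- **(V2)** The value group of a subfield has rational rank at most the transcendence degree of that subfield over $\mathbb Q$.
- **(V3)** If $\Gamma'$ is a convex subgroup, reducing values modulo $\Gamma'$ gives a valuation. Its residue field inherits a valuation with value group $\Gamma'$.

When applying (V1), we add further independent elements if needed, so that $\Gamma$ contains every generator that we name.

Let $U$ be a subspace with basis matrix $X$, and let $w_t\in\Gamma$ be weights. Choose a set $I$ of $\dim U$ rows maximizing $|\det X_I|\prod_{t\in I}w_t$. By Cramer's rule, the basis $(b^i)_{i\in I}$ of $U$ that restricts to the identity on $I$ satisfies
$$w_t|b^i_t|\le w_i\quad\text{for all }i,t.\tag{4}$$
With unit weights, this gives $U\cap\mathcal O^n=\bigoplus_i\mathcal Ob^i$. Its image $\bar U$ over the residue field, called the *reduction*, has dimension $\dim U$. A matrix over $\mathcal O$ is an isometry on $U$ exactly when its reduction is injective on $\bar U$.

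We say that a matrix *has weights* $(w_t)$ if its entries are distinct elements of the family in (V1), and those in column $t$ have value $w_t$.

**Lemma 7.** *Let $B$ have $m_1$ rows and weights $(w_t)$. If $B\Delta=0$ and $\Delta\ne0$, then $\max_tw_t|\Delta_t|$ is attained at more than $m_1$ coordinates.*

*Proof.* A minor on a column set $I$ has value $\prod_{t\in I}w_t$. Suppose the set $I$ of maximizers has at most $m_1$ elements. Solve $\#I$ of the equations for $\Delta_I$ by Cramer's rule. This gives $w_t|\Delta_t|\le\max_{t'\notin I}w_{t'}|\Delta_{t'}|$ for $t\in I$, a contradiction. ∎

### A.3 Distances and Collisions Between Flats

After multiplying all flats in $\mathcal L$ by a common scalar, we may assume that each meets $\mathcal O^n$. Put $L^\circ=L\cap\mathcal O^n$.

For a set $J$ of coordinates, let $\delta_J(L,L')$ be the Hausdorff distance between the projections of $L^\circ$ and $L'^\circ$ on $J$. These projections are translates of finitely generated $\mathcal O$-modules. Matrices over $\mathcal O$ can be diagonalized by invertible row and column operations, so the distance from a point to such a set is attained. Its maximum over another such set is attained at a base point, or at that point plus a generator.

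Thus $\delta_J$ is well defined, is at most $1$, and is an ultrametric. Throughout, we allow distinct points to be at distance zero.

**Lemma 8.** *Let $L\ne L'$ and $AL=AL'$. Suppose $A$ consists of two blocks of rows. The block $A^0$ has entries in $\mathcal O$ and is an isometry on the direction spaces of $L$ and $L'$. The block $A^1$ has $m_1$ rows and weights $(w_t)$. Then:*

1. *The equation $Ax=Ax'$ defines an affine isometry $x\mapsto x'$ from $L^\circ$ onto $L'^\circ$.*
2. *There is $z\in L^\circ$ such that $\Delta=z-z'$ is nonzero and $|x_t-x'_t|\le|\Delta_t|\le1$ for all $x\in L^\circ$ and all $t$. In particular, $\delta_J(L,L')\le\|\Delta_J\|$.*
3. *More than $m_1$ coordinates maximize $w_t|\Delta_t|$.*

*Proof.* Since $A^0$ is an isometry on both flats, the equation defines an affine isometry from $L$ onto $L'$. For $x\in L^\circ$ and $y\in L'^\circ$ we have $\|x'-y\|=\|A^0(x-y)\|\le1$. By symmetry, this proves the first claim.

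Identify $L^\circ$ with $\mathcal O^{\dim L}$. Each $x_t-x'_t$ is an affine function. If it is nonzero, its largest value is that of its largest coefficient. This value is attained wherever a certain nonzero affine function over the residue field does not vanish. That field is infinite, so one point $z$ attains all the maxima. If $\Delta=0$, the isometry would be the identity and $L=L'$.

The last claim is Lemma 7. ∎

## Appendix B. Proof of Theorem 3

Assume that the entries are algebraically independent, which holds almost everywhere. Suppose two distinct models have the same measurement distributions, and take $\mathcal L$ and $\pi$ from Lemma 6.

**Step 1: the valuation.** Put $D=\lceil\log(n/k)\rceil$. Divide the coordinates into $2^D$ sets of size at most $k$, and make these the leaves of a complete binary tree. Each node $J$ is regarded as the set of coordinates below it.

Introduce free generators $\omega_{g,J}$ for all operators and nodes, and $\omega_{g,t}$ for all operators and coordinates. Assign depth $D+1$ to the latter. Order the resulting group lexicographically, with smaller depths dominating larger ones. Set
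$$w_{g,t}=\omega_{g,t}\prod_{J\ni t}\omega_{g,J}.$$

Let $A_g^0$ consist of the first $p=k+\lfloor4kn/G\rfloor$ rows of $A_g$. By (V1), choose a valuation on $\mathbb R$ for which the entries of every $A_g^0$ have value $1$, and the other rows of $A_g$ have weights $(w_{g,t})_t$.

Let $\Gamma_d$ be the convex subgroup generated by the generators of depth greater than $d$. For a node $J$ of depth $d$, let $w_{g,J}$ be the product of $\omega_{g,J'}$ over $J$ and its ancestors. Then:

- all the $w_{g,t}$ are multiplicatively independent;
- $w_{g,t}\equiv w_{g,J}$ modulo $\Gamma_d$ for $t\in J$;
- the $w_{g,J}$, over all $g$ and all $J$ of depth $d$, are independent modulo $\Gamma_d$.

**Step 2: most operators are good for each flat.** Define the *defect* of a finite family modulo a subgroup $\Lambda$ as its size minus the rational rank of its image in the quotient. A subfamily lying in $c$ cosets of $\Lambda$ has size at most $c$ plus the defect. If an independent family is divided into parts, their defects sum to at most the rational rank of $\Lambda$.

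Fix $L\in\mathcal L$, with direction space $U$. This space is defined over a field $K_L$ of transcendence degree at most $kn$. Let $\Lambda(L)$ be the value group of $K_L$, and let $\tau_g(L)$ be the defect of $(w_{g,t})_t$ modulo $\Lambda(L)$. By (V2),
$$\sum_g\tau_g(L)\le kn.$$

Call $r\in\Gamma$ *light* for $L$ at node $J$ if the open $\delta_J$-ball of radius $r$ about $L$ contains at most half as many members of $\mathcal L$ as the closed ball. The balls are nested, so there are at most $\log 2N$ light radii. Every nonzero distance $\delta_J(L,L')$ is light for $L$ or for $L'$, because their open balls are disjoint subsets of the same closed ball.

Let $\Lambda_d(L)\subseteq\Gamma/\Gamma_d$ be generated by the light radii of $L$ at nodes of depth $d$. Let $\tau_{g,d}(L)$ be the defect modulo $\Lambda_d(L)$ of the family $(w_{g,J})$ over these nodes. Then $\sum_g\tau_{g,d}(L)\le2^d\log 2N$. Define
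$$\lambda_g(L)=\tau_g(L)+2k\sum_{d=0}^D\tau_{g,d}(L).$$
Since $2^{D+1}<4n/k$, we obtain
$$\sum_g\lambda_g(L)\le S:=n(k+8\log 2N).\tag{5}$$

Next, suppose that $A^0_g$ fails to be an isometry on $U$ for $b$ values of $g$. The residues of the $Gpn$ entries of these blocks are algebraically independent. The space $\bar U$ is defined over a field of transcendence degree at most $kn$. Over that field, the $p\times n$ matrices that are not injective on $\bar U$ form a variety of codimension at least $p-k+1$. Comparing transcendence degrees gives
$$Gpn\le kn+Gpn-b(p-k+1),$$
so $b<G/4$.

Call $(g,L)$ *good* if $A_g^0$ is an isometry on $U$ and $\lambda_g(L)\le4S/G$. By (5), each flat is good for more than half of the operators. Hence, for some $g$, the good flats have weight greater than $1/2$. By $(\ast)$, two of them satisfy $A_gL=A_gL'$.

**Step 3: two good flats cannot collide.** Take $z$ and $\Delta$ from Lemma 8. Let $M=\max_tw_{g,t}|\Delta_t|$, and let $\mathcal T$ be the set of maximizers. Then $\#\mathcal T>m-p$.

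Consider a node $J$ of depth $d$ that meets $\mathcal T$. It satisfies $w_{g,J}\|\Delta_J\|\equiv M$ modulo $\Gamma_d$. Call it *visible* if $\delta_J(L,L')\equiv\|\Delta_J\|$ modulo $\Gamma_d$, and *hidden* otherwise.

At a visible node, $w_{g,J}\,\delta_J(L,L')\equiv M$. The visible nodes of depth $d$ whose distance is light for $L$ therefore have weights in one coset of $\Lambda_d(L)$. The same holds for $L'$. The total number $V$ of visible nodes thus satisfies
$$V\le2(D+1)+\sum_{d=0}^D\big(\tau_{g,d}(L)+\tau_{g,d}(L')\big).\tag{6}$$

At a hidden node, choose $y\in L^\circ$ with $\|(y-z')_J\|\le\delta_J(L,L')$, and put $u=z-y\in U$. Then $\|(\Delta-u)_J\|$ is strictly smaller than $\|\Delta_J\|$, even modulo $\Gamma_d$. The weights in $J$ agree modulo $\Gamma_d$, so $w_{g,t}|\Delta_t-u_t|<M$ for all $t\in J$. Consequently, $\mathcal T\cap J$ is the set of maximizers of $w_{g,t}|u_t|$ in $J$.

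Apply (4) to the projection of $U$ on $J$. Its basis $(b^i)_{i\in I}$ has at most $k$ elements, with entries in $K_L$. For $t\in\mathcal T\cap J$,
$$M=w_{g,t}|u_t|\le\max_{i\in I}w_{g,t}|b^i_t||u_i|\le\max_{i\in I}w_{g,i}|u_i|\le M.$$
Hence $w_{g,t}|b^i_t|=w_{g,i}$ for some $i\in I$. So the weights of $\mathcal T\cap J$ lie in at most $k$ cosets of $\Lambda(L)$. This conclusion also holds at every leaf, since a leaf has at most $k$ coordinates.

Descend from the root through nodes meeting $\mathcal T$, stopping at a hidden node or a leaf. Only visible nodes are expanded, so there are at most $V+1$ stopping nodes. They cover $\mathcal T$, and therefore
$$\#\mathcal T\le k(V+1)+\tau_g(L).$$
The same bound holds with $L'$. Averaging the two and using (6) gives
$$m-p<\#\mathcal T\le k(2D+3)+\tfrac12\big(\lambda_g(L)+\lambda_g(L')\big)\le k(2D+3)+\frac{4S}G.$$
Since $p\le k+4kn/G$ and $2D+4\le2\log(8n/k)$, this contradicts (1). ∎

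## Appendix C. Proofs for Invariant Models

We may omit trivial factors from (2). Let $\gamma_a\in\mathcal G_{a-1}$ generate the quotient $\mathcal G_{a-1}/\mathcal G_a$, of order $q_a\ge2$. Every $h\in\mathcal G$ has a unique expression
$$h=\gamma_1^{t_1}\cdots\gamma_\ell^{t_\ell},\qquad0\le t_a<q_a.$$
Let $\theta_1,\dots,\theta_\ell>1$ be elements of $\Gamma$, each exceeding every power of the next, and put
$$w_h=\prod_a\theta_a^{-t_a^2}.\tag{7}$$

In the two inductions below, write $\gamma=\gamma_1$, $q=q_1$ and $\theta=\theta_1$. Let $\Gamma'$ be the convex subgroup generated by $\theta_2,\dots,\theta_\ell$. We call $\gamma^t\mathcal G_1$ *slab* $t$.

Left multiplication by $\mathcal G_1$ preserves each slab. After identifying a slab with $\mathcal G_1$, this action is left multiplication composed with an automorphism. A statement about $\mathcal G_1$ can therefore be applied within each slab.

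### C.1 Ties Between Invariant Ultrametrics

**Lemma 9.** *Let $\mathcal G$ act on a finite set $\Omega$, preserving a positive probability vector $\pi$. Let $(d_h)_{h\in\mathcal G}$ be ultrametrics with $d_{gh}(gx,gy)=d_h(x,y)$, and put $d=\max_hw_hd_h$. There is a function $e\ge0$ with $\mathbb E_\pi e\le2^\ell\log\#\Omega$ such that, whenever $d(x,y)>0$,*
$$2\,\#\{h:\ w_hd_h(x,y)=d(x,y)\}\le e(x)+e(y).\tag{8}$$
*The same holds if (7) is defined with $t_1\in\{1,\dots,q_1\}$.*

*Proof.* Define
$$e(x)=\sum_h\sum_{r\in\Gamma}\log\frac{\pi\{y:d(x,y)\le r\}}{\pi\{y:d(x,y)\le r,\ w_hd_h(x,y)<r\}}.$$
Only finitely many terms are nonzero. If $w_hd_h(x,y)=d(x,y)=r$, the sets in the denominators for $x$ and $y$ are disjoint subsets of the same ball. The two corresponding terms then sum to at least $2$. This proves (8).

To bound the mean, write $[d<r]$, $[d\le r]$ and $[d=0]$ for the partitions defined by these equivalence relations. We treat partitions as random variables, and write $H$ for entropy and $I$ for mutual information. For every partition $Y$ whose parts are permuted by $\mathcal G$, we prove
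$$\sum_{h,r}H\big([w_hd_h<r]\ \big|\ [d\le r],Y\big)\le2^\ell H_0,\qquad H_0=H([d=0]\mid Y).\tag{9}$$
For trivial $Y$, the left side is $\mathbb E_\pi e$. For $\ell=0$, (9) is the chain rule. We proceed by induction.

**One cyclic factor.** Work modulo $\Gamma'$. Let $\bar d$ be the image of $d$, and let $\bar d_t$ be the image of the maximum of $d_h$ over slab $t$. Here $t\in\{c,\dots,c+q-1\}$ with $c\in\{0,1\}$. We claim that
$$\mathcal E:=\sum_t\sum_{\bar r\in\Gamma/\Gamma'}H\big([\theta^{-t^2}\bar d_t<\bar r]\ \big|\ [\bar d\le\bar r],Y\big)\le2H_0.\tag{10}$$

Consider the variables $X_{t,\rho}=[\bar d_t<\rho]$, where $\rho$ ranges over the nonzero values taken by any of the $\bar d_t$. Give $X_{t,\rho}$ the *level* $\theta^{-t^2}\rho$. The variables of level greater than $\bar r$ generate $[\bar d\le\bar r]$. For an ordering $\prec$ of all the variables, put
$$\eta_t(\prec)=\sum_\rho H(X_{t,\rho}\mid\text{earlier variables},Y),\qquad\phi(\prec)=\sum_tt\,\eta_t(\prec).$$
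The chain rule gives $\sum_t\eta_t=H_0$.

Let $\prec^-$ and $\prec^+$ list the variables by decreasing level, breaking ties by increasing and decreasing $t$, respectively. At a fixed level, let $W_t$ be the variable from slab $t$, taken to be constant if there is none. Conditionally on $Y$ and the higher levels, this level contributes to $\phi(\prec^+)-\phi(\prec^-)$ the amount
$$\sum_uI(W_{\ge u};W_{<u})\ \ge\ \sum_uI(W_u;W_{<u})\ =\ \sum_tH(W_t)-H(W).$$
Summing over levels yields
$$\phi(\prec^+)-\phi(\prec^-)\ge\mathcal E-H_0.\tag{11}$$

Now relabel the slabs cyclically: $t'=t-1$ for $t>c$, and $c'=c+q-1$. Let $\prec'$ be the ordering $\prec^-$ computed with the new labels. Levels in slab $t$ are multiplied by $\theta^{t^2-t'^2}$. The exponent is negative at $t=c$ and equals $2t-1$ elsewhere, so it is strictly increasing in $t$.

It follows that $\prec'$ is obtained from $\prec^+$ by adjacent swaps, each moving a variable with larger $t$ ahead of one with smaller $t$. Such a swap changes $\phi$ by the difference of the indices times a conditional mutual information, which is nonnegative. Using $t\le t'+1$ and then invariance, we get
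$$\phi(\prec^+)\le\phi(\prec')\le\sum_t(t'+1)\,\eta_t(\prec')=\phi(\prec^-)+H_0.$$
Together with (11), this proves (10).

**The remaining factors.** Fix $t$ and $\bar r$. For $h$ in slab $t$, define $d'_h$ by replacing $d_h$ with zero wherever $w_hd_h<\bar r$ modulo $\Gamma'$. These are again ultrametrics. Let $d'=\max_hw_hd'_h$ over the slab, and let $Y'$ be the common refinement of $Y$ and $[\bar d\le\bar r]$.

The induction hypothesis applies to these data and $\mathcal G_1$. Since $[d'=0]=[\theta^{-t^2}\bar d_t<\bar r]$, its right side is $2^{\ell-1}$ times the $(t,\bar r)$ term of (10).

For $r$ in the class $\bar r$, we have $[w_hd'_h<r]=[w_hd_h<r]$. Moreover, $[d\le r]$ refines both $[d'\le r]$ and $[\bar d\le\bar r]$. Conditioning reduces entropy, so the induction hypothesis bounds the sum of the terms of (9) with $h$ in slab $t$ and $r\in\bar r$. Summing over $t$ and $\bar r$ and applying (10) proves (9). ∎

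### C.2 A Subspace Design from One Matrix

The group acts on $(\mathbb F^\kappa)^{\mathcal G}$ by $(gx)_h=x_{g^{-1}h}$.

**Lemma 10.** *Let $k\ge1$ and $p=4\cdot2^\ell\kappa k$. Let $P$ be a $p\times\kappa|\mathcal G|$ matrix with algebraically independent entries, and let $\mathbb F$ be any field containing them. For every subspace $U\subseteq(\mathbb F^\kappa)^{\mathcal G}$ of dimension at most $k$, the matrix $P$ is injective on $gU$ for more than three quarters of the elements $g$.*

*Proof.* Enlarging $\mathbb F$ if needed, give $P$ the weights $v_h=\prod_a\theta_a^{t_a(q_a-t_a)}$ on block $h$. Let $\mathcal T(U)$ be the set of $h$ that maximize $v_h\|x_h\|$ for some nonzero $x\in U$. By Lemma 7, failure on $gU$ implies $\kappa\,\#\mathcal T(gU)>p$. By Markov's inequality, it suffices to prove, over every valued field with such scales $\theta_a$,
$$\mathbb E_g\,\#\mathcal T(gU)\le2^\ell\dim U.\tag{12}$$

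This is clear for $\ell=0$. For the induction step, write $j=\dim U$ and use the valuation modulo $\Gamma'$. Multiply slab $t$ by a scalar of value $\theta^{t(q-t)}$, and let $\bar U$ be the reduction of the rescaled space. Let $\bar U_t$ be its projection on slab $t$.

For the residue valuation of (V3), the part of $\mathcal T(U)$ in slab $t$ lies in $\mathcal T(\bar U_t)$. The construction commutes with $\mathcal G_1$. By induction, it remains to show that $\sum_t\dim\bar U_t$ is at most $2j$ on average over the translates of $U$.

Let $X$ be a basis matrix of $U$, and let $t(i)$ be the slab containing row $i$. Put
$$F(X)=\max_{\#I=j}|\det X_I|\prod_{i\in I}\theta^{t(i)(q-t(i))}\pmod{\Gamma'}.$$
The maximizing sets $I$ are exactly those on which $\bar U$ projects isomorphically. Let $\phi^+$ and $\phi^-$ be the largest and smallest values of $\sum_{i\in I}t(i)$ among them. Greedy selection from the two ends, followed by submodularity of rank, gives
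$$\phi^+-\phi^-=\sum_{u=1}^{q-1}\big(\dim\bar U_{\ge u}+\dim\bar U_{<u}-j\big)\ \ge\ \sum_t\dim\bar U_t-j.\tag{13}$$

Replacing $t$ by $t\pm1$ modulo $q$ increases $t(q-t)$ by at least $\pm(q-2t)-1$. Therefore
$$F(\gamma X)\,F(\gamma^{-1}X)\ \ge\ F(X)^2\,\theta^{2(\phi^+-\phi^--j)}.$$
Multiply this inequality over all translates $gX$. The factors $F$ cancel, so $\phi^+-\phi^-$ is at most $j$ on average. Now (13) proves (12). ∎

### C.3 Proof of Theorem 5

For the trivial group, $\kappa=n$ and there is nothing to prove. Assume $\ell\ge1$.

The regular representation contains the $j$th irreducible $s_j$ times. Hence $\mathbb C^n$ embeds equivariantly in $(\mathbb C^\kappa)^{\mathcal G}$. Equivariance is defined by real linear equations and injectivity is a Zariski open condition. So there is also a real equivariant embedding $E_0:\mathbb R^n\to(\mathbb R^\kappa)^{\mathcal G}$.

For any embedding $E$, the map $B\mapsto BE$ is linear and onto. Given a countable field, almost every $A$ therefore equals $BE$ for some $B$ whose entries are algebraically independent over that field. We may work with $B$ and the embedded models.

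Suppose two distinct invariant models have the same measurement distribution. Lemma 6 gives invariant $\mathcal L$ and $\pi$.

**The case $k=0$.** Take $E=E_0$, and give $B$ the weights (7). Apply Lemma 9 to the points of $\mathcal L$, with $d_h(x,y)=\|x_h-y_h\|$. By Lemma 7, distinct points with $Bx=By$ have at least $(m+1)/\kappa$ maximizing blocks. Thus
$$e(x)+e(y)\ge2(m+1)/\kappa.$$

In each class of points with a common image, at most one point has $e<(m+1)/\kappa$. Every other point exceeds this value by at least that point's deficit. By (3), no point carries more than half the weight of its class. Hence
$$(m+1)/\kappa\le\mathbb E_\pi e\le2^\ell\log 2N,$$
contrary to the hypothesis.

**The case $k\ge1$.** Choose a real matrix $P$ as in Lemma 10, and define $(E_1x)_h=P(h^{-1}x)$. This is an equivariant embedding into $(\mathbb R^p)^{\mathcal G}$. Take $E=E_1E_0$, with the entries of $B$ algebraically independent over $\mathbb Q(P)$.

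Choose a valuation trivial on $\mathbb Q(P)$ as follows. In the first $p$ rows $B^0$, give value $1$ to the diagonal entries of the block $h=1$, and a smaller value to all other entries. Give the remaining rows the weights (7).

Call a set $C\subseteq\mathcal G$ a *chart* for a flat with direction space $U$ if $\|u_C\|=\|u\|$ for all $u\in U$. If $\{1\}$ is a chart, then $B^0$ is an isometry on $U$.

The image of $E_1$ is defined over $\mathbb Q(P)$, so the reduction $\bar U$ lies in the image of $E_1$ over the residue field. By Lemma 10, more than three quarters of the singletons are charts for each flat. By invariance, the flats for which $\{1\}$ is a chart have weight greater than $3/4$.

*Ultrametrics.* Fix $a\in\{1,\dots,\ell\}$. For $h\in\mathcal G_{a-1}$, let $C_h(L)$ be the first chart for $L$ in the list
$$\gamma_a^{-1}h\mathcal G_a,\quad\gamma_a^{-2}h\mathcal G_a,\quad\dots,\quad\gamma_a^{-q_a}h\mathcal G_a,$$
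or the empty set if there is none. Define
$$d_h(L,L')=\begin{cases}\delta_{C_h(L)\cup\{h\}}(L,L'),&C_h(L)=C_h(L'),\\ 1,&\text{otherwise}.\end{cases}$$
These are ultrametrics, since $\delta_J\le1$. They are equivariant under $\mathcal G_{a-1}$, since $\mathcal G_{a-1}/\mathcal G_a$ is abelian.

Apply Lemma 9 to $\mathcal G_{a-1}$, with the leading exponent in $\{1,\dots,q_a\}$. Call the resulting weights $w'_h$ and the resulting function $e_a$. We have $w'_h=w_h$ outside $\mathcal G_a$, and $w'_h<w_h$ on $\mathcal G_a$. The sum $e=\sum_ae_a$ satisfies
$$\mathbb E_\pi e\le R:=(2^{\ell+1}-2)\log 2N.$$

The flats for which $\{1\}$ is a chart and $e\le4R$ have weight greater than $1/2$. By $(\ast)$, two of them satisfy $BL=BL'$. Take $z$ and $\Delta$ from Lemma 8. Let $M=\max_hw_h\|\Delta_h\|$, and let $\mathcal T\subseteq\mathcal G$ be the set of maximizers. Then
$$m-p<p\,\#\mathcal T.\tag{14}$$

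*Transferring the ties.* We claim that, for each $a$,
$$2\,\#\big(\mathcal T\cap(\mathcal G_{a-1}\setminus\mathcal G_a)\big)\le e_a(L)+e_a(L').\tag{15}$$

Let $h\in\gamma_a^t\mathcal G_a$, with $1\le t\le q_a$. Put $J=\bigcup_{u=0}^{t-1}\gamma_a^u\mathcal G_a$. Every $h'\in J$ satisfies $w_{h'}>w'_h$, so
$$w'_h\|\Delta_J\|<M.\tag{16}$$
Since $\mathcal G_a$ contains $1$, it is a chart for both flats. Therefore $C_h(L)$ and $C_h(L')$ are nonempty subsets of $J$.

Suppose $\|\Delta_J\|<1$. The isometry of Lemma 8 pairs unit direction vectors whose restrictions to $J$ differ by less than $1$. A subset of $J$ is then a chart for $L$ exactly when it is a chart for $L'$. Thus $C_h(L)=C_h(L')$, and Lemma 8 gives
$$d_h(L,L')\le\max\{\|\Delta_J\|,\|\Delta_h\|\}.$$
This inequality is trivial when $\|\Delta_J\|=1$. With (16), it shows that $w'_hd_h(L,L')\le M$ for every $h\in\mathcal G_{a-1}$.

Now suppose also that $h\in\mathcal T\setminus\mathcal G_a$. By (16), $\|\Delta_J\|<\|\Delta_h\|\le1$, so the two flats select the same chart $C$. If $d_h(L,L')<\|\Delta_h\|$, some $y\in L'^\circ$ is at distance less than $\|\Delta_h\|$ from $z$ on $C\cup\{h\}$. Because $C\subseteq J$ is a chart for $L'$,
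$$\|y-z'\|=\|(y-z')_C\|<\|\Delta_h\|.$$
The ultrametric inequality on block $h$ then gives $\|(z-z')_h\|<\|\Delta_h\|$, which is false. Hence $w'_hd_h(L,L')=M$. Every element counted in (15) is therefore a maximizer in (8), and (15) follows.

*Conclusion.* The sets $\mathcal G_{a-1}\setminus\mathcal G_a$ partition $\mathcal G\setminus\{1\}$. Summing (15) gives $\#\mathcal T\le1+4R$. By (14),
$$m<p(2+4R)\le2^{\ell+3}p\log 2N=32\cdot4^\ell\kappa k\log 2N,$$
contrary to the hypothesis. ∎
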